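# Capacity of the mean, variance and correlation channels in stochastic neuron models with correlated inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ independent pairs of integrate and fire neurons driven by correlated white noise. The cells have a hard threshold, a positive refractory period and a Lipschitz, confining drift. A signal is sent to all pairs by modulating the mean, the variance or the correlation of the input, at any speed, within a fixed range on which the noise is nondegenerate. We determine the Shannon capacity of each channel up to powers of $\log n$. It is $n$ for the variance, $n^{1/2}$ for the mean, and $n^{1/(1+\kappa)}$ for the correlation, where $\kappa=\pi/(2\arccos(-c_1))$ and $c_1\in(0,1)$ is the largest correlation allowed. The last exponent lies strictly between $1/2$ and $2/3$. The upper bounds allow for exact knowledge of all spike times, while counts of spikes or of pairwise coincidences attain the lower bounds. The exponents are unchanged by subthreshold coupling, and by replacing pairs with groups of any fixed size.

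## 1 Introduction

In the diffusion approximation the current entering a neuron is described by its mean and its variance. When two neurons share part of their input there is a third parameter, the correlation. An upstream population can vary any of the three in time, and it is natural to ask which is the best carrier of a signal.

For an integrate and fire (IF) neuron with white noise input, the firing rate reacts to a change in variance without delay. Its response to a weak modulation of the mean decays as the inverse square root of the frequency (Brunel et al., 2001; Lindner and Schimansky-Geier, 2001; Silberberg et al., 2004). Synchrony has been proposed as a further carrier (Masuda, 2006; Hasegawa, 2007). Rosenbaum et al. (2012) compared all three for a cell pair, using finite volume simulations and a Gaussian approximation. A pulse in the variance had the largest effect on joint firing, followed by a pulse in the correlation and then one in the mean. They suggested that the variance is the best channel. Their scheme did not converge at the corner where both cells are at threshold, so the shortest lags were left out of the comparison.

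Such comparisons involve particular stimuli and particular output statistics. They leave open whether another waveform or a better decoder would reverse the ranking. Exact results are available for the stationary correlations of a pair (Deniz and Rotter, 2017). Information theoretic studies have treated stimuli with a fixed number of parameters (Brunel and Nadal, 1998), single renewal neurons (Ikeda and Manton, 2009), and Poisson processes whose rate is controlled directly (Kabanov, 1978; Davis, 1980). We are not aware of earlier work that gives the growth of the capacity for time-dependent inputs to correlated IF cells.

Here we show that the three channels have different capacity exponents, in the order suggested by Rosenbaum et al. This holds for the whole class of models in Section 2, with no assumption of low rates or weak signals. The exponent of the correlation channel is determined by the corner at which their simulations failed to converge.

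We first construct codes from brief pulses. We then prove that no other code does better by more than a logarithmic factor. The second step is the main difficulty. Inputs with different correlation have mutually singular laws, so the voltage traces of a single pair carry infinite information. Conditioning on the common input makes the spike time distribution singular (Krylov, 2016; Benjamini and Shamov, 2016). We instead couple two differently driven pairs so that they fire at exactly the same times. Whenever one cell approaches threshold, the discrepancy between the inputs is assigned to the other cell, and is removed before that cell can fire.

## 2 Model Description

A *group* consists of $m\ge2$ cells, and $m=2$ gives the model of Rosenbaum et al. (2012). The voltages obey

$$
dV_i=\big(f_i(V)+\mu(t)\big)\,dt+\sqrt{2D(t)}\,\Big(\sqrt{1-c(t)}\,dW_i+\sqrt{c(t)}\,dW_0\Big),\tag{1}
$$

where $W_0,\dots,W_m$ are independent Brownian motions. When $V_i$ reaches the threshold $V_i^T$ the cell fires, and its voltage is held at $V_i^R<V_i^T$ for a refractory period $\tau_i>0$. At other times the cell is *active*. At time 0 all cells are active and at reset.

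We assume that $f$ is Lipschitz on $\prod_i(-\infty,V_i^T]$ and *confining*, meaning that $v\cdot f(v)\le C-g|v|^2$ for some $C,g>0$. This includes leaky IF neurons, exponential IF neurons with a finite threshold, and gap junctions. The cells need not be identical.

A *signal* is a Borel function of time $s=(\mu,D,c)$ with values in

$$
[\mu_0,\mu_1]\times[D_0,D_1]\times[c_0,c_1],\qquad D_0>0,\quad 0\le c_0\le c_1<1 .
$$

A parameter is held fixed when its range is a point. Let $P_s$ be the law of the labelled spike times $Y$ of one group on $[0,T]$. The same signal is delivered to $n$ groups with independent noises, or equivalently to one group in $n$ trials. The capacity per unit time is

$$
\mathcal C(n,T)=\frac1T\,\sup_S I(S;Y_1,\dots,Y_n),
$$

where $I$ is mutual information and $S$ ranges over random signals independent of the noise.

We work with the distances to threshold, $X^i=V_i^T-V_i$, which are reset to $\rho_i=V_i^T-V_i^R$. For active cells

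$$
dX^i=\beta^i_t\,dt+dM^i,\qquad \beta^i_t=b_i(X_t)-\mu(t).\tag{2}
$$

Here $b$ is Lipschitz, and $M$ is a continuous centered Gaussian process with independent increments. Its covariance rate $a(t)$ has diagonal entries $2D(t)$ and off-diagonal entries $2D(t)c(t)$, and is uniformly positive definite. The *state* $Z_t$ consists of $X_t$ and the remaining refractory times.

## 3 Description of the Main Results

### 3.1 Capacity of the three channels

Put

$$
\kappa(c)=\frac{\pi}{2\arccos(-c)}\in(\tfrac12,1],\qquad \kappa=\kappa(c_1).
$$

We assume that at least one parameter can be modulated, and define

$$
\gamma=\begin{cases}0&\text{if }D_0<D_1\quad\text{(variance)},\\ \kappa&\text{if }D_0=D_1,\ c_0<c_1\quad\text{(correlation)},\\ 1&\text{if }D_0=D_1,\ c_0=c_1,\ \mu_0<\mu_1\quad\text{(mean)}.\end{cases}\tag{3}
$$

All constants below depend only on $m$, the cell model and the parameter ranges.

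**Theorem 1.** *For the model of Section 2 there are constants $K,n_0,T_0$ such that, for all $n\ge n_0$ and $T\ge T_0$,*

$$
(\log n)^{-K}\,n^{1/(1+\gamma)}\ \le\ \mathcal C(n,T)\ \le\ (\log n)^{K}\,n^{1/(1+\gamma)} .
$$

*In every case $\mathcal C(n,T)\le Kn$.*

The exponent of the correlation channel increases from $1/2$ to $2/3$ as $c_1$ goes from 0 to 1. At $c_1=1/2$ it equals $4/7$.

The upper bound rests on a limit to the temporal resolution of the spike trains. When $1/h$ is an integer, we call the intervals $[kh,(k+1)h)$ *bins*. Two signals are *$h$-close* if the averages of each parameter over each bin differ by at most $h^2$. We write $\mathrm{KL}$ for relative entropy and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Theorem 2.** *Suppose that $D_0=D_1$, that $T$ is a positive integer, and that $1/h$ is a sufficiently large integer. For each signal $s'$ there is a law $Q_{s'}$ such that every signal $s$ that is $h$-close to $s'$ satisfies*

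$$
\mathrm{KL}(P_s\|Q_{s'})\le T\,h^{\gamma}\log^K(1/h),\qquad H^2(P_s,P_{s'})\le 4T\,h^{\gamma}\log^K(1/h).
$$

For example, consider a modulation of period $h$, with any waveform and any admissible amplitude. To distinguish it from its time average requires, up to logarithms, $nT\ge h^{-1}$ in the mean channel and $nT\geq h^{-\kappa}$ in the correlation channel.

### 3.2 Behavior near threshold

For small $h>0$ let

$$
L=\log(1/h),\qquad \delta=L^2\sqrt h .
$$

We write $A\lesssim B$ if $A\le L^KB$ for some constant $K$ and all small $h$. A quantity is *negligible* if it is smaller than every power of $h$. All estimates are uniform in time and in the signal.

Besides the true process (2) we use a *frozen process*. It follows (2) up to an integer time $N$. On $[N,N+1]$ the term $b(X_t)$ is replaced by its value at the start of the current bin. For either process, on any interval of unit length and outside a negligible event,

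$$
|X_t|\le L,\qquad|\beta_t|\le L^2,\qquad |M_t-M_{t'}|\le L\sqrt{\max(|t-t'|,h)}\tag{4}
$$

(Appendix A.1). On the event (4), only cells with $X^i_t\le\delta$ can fire during $[t,t+h]$.

We also use the entropy form of Girsanov's theorem (see Lehec, 2013). If $X'$ obeys (2) and the reset rule with $\beta$ replaced by an adapted drift $\beta'$, then, for the same initial state,

$$
\mathrm{KL}(\text{law of }X'\,\|\,\text{law of }X)\le C\,E\int\sum_{i\text{ active}}\big(\beta'^i_t-b_i(X'_t)+\mu(t)\big)^2dt .\tag{5}
$$

Let $\Psi_c(x,y)$ be the probability that two standard Brownian motions with correlation $c$, started at $x$ and $y$, both stay positive up to time 1. There are $\epsilon_*,C>0$ such that

$$
C^{-1}x\,y^{2\kappa(c)-1}\le\Psi_c(x,y)\le C\,x\,y^{2\kappa(c)-1}\qquad(0<x\le y\le\epsilon_*,\ \ 0\le c\le c_1),\tag{6}
$$

and $\Psi_c$ is nondecreasing in $c$ (Appendix A.2). The next proposition transfers this classical estimate to the IF model with time-dependent input. It is proved in Appendix A.

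**Proposition 1.** *For the true and the frozen process, at all times and for $i\ne j$:*

*(a) $\Pr(X^i_t\le\delta)\lesssim h$.*

*(b) If $D$ is constant and $\delta\le r\le1$, then $\Pr(X^i_t\le\delta,\ X^j_t\le r)\lesssim h\,r^{2\kappa}$.*

*For the true process and $t\ge t_0:=\max_i\tau_i+3$:*

*(c) $\Pr\big(X^1_t\in\sqrt h\,[1,2]\big)\gtrsim h$.*

*(d) Suppose that $D$ is constant, $c_1>0$, and $\int_{t-u}^tc\ge(c_1-1/L)u$ for $0\le u\le1$. Then, for each fixed $\lambda>0$,*

$$
\Pr\big((X^1_t,X^2_t)\in\lambda\sqrt h\,[1,2]^2\big)\gtrsim h^{1+\kappa}.
$$

## 4 Response to pulse changes in the input

Take $(\mu_0,D_0,c_1)$ as the baseline. In the three cases of (3), a *pulse* changes $D$ to $D_1$, $c$ to $c_0$, or $\mu$ to $\mu_1$, for a time $h$. Pulses may be applied at the times $t_k=t_0+k(L+1)h$.

For the variance and the mean, let $A_k$ be the event that cell 1 fires in $[t_k,t_k+h]$. For the correlation, let it be the event that cells 1 and 2 both fire in this interval. Fix any choice of the earlier pulses, and let $p_1$ and $p_0$ be the probabilities of $A_k$ with and without the pulse at $t_k$.

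**Proposition 2.** *We have $\max(p_0,p_1)\lesssim\bar p$ and $|p_1-p_0|\gtrsim\Delta$, where*

| channel | $\bar p$ | $\Delta$ |
|---|---|---|
| variance | $h$ | $h$ |
| correlation | $h^{1+\kappa}$ | $h^{1+\kappa}$ |
| mean | $h$ | $h^{3/2}$ |

*In each case $\Delta^2/\bar p=h^{1+\gamma}$.*

To prove this, condition on the state at $t_k$, whose law does not depend on the pulse at $t_k$. Write $x=X_{t_k}$. By (4) we may restrict attention to states in which $|x|\le L$ and the cells named in $A_k$ are within $\delta$ of threshold. These states have probability $\lesssim\bar p$ by Proposition 1(a,b), which gives the first bound.

Given such a state, (5) and Pinsker's inequality show that removing the drift on $[t_k,t_k+h]$ changes the probability of $A_k$ by $\lesssim\sqrt h$. The resulting total error is $\lesssim\sqrt h\,\bar p$. This is much smaller than $\Delta$ for the variance and the correlation, so in those two cases we may ignore the drift.

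### 4.1 Single cell response

Without drift, cell 1 fires with probability $2\Phi(-x^1/\sqrt{2Dh})$, where $\Phi$ is the normal distribution function. This increases with $D$, and the increase is bounded below when $x^1\in\sqrt h[1,2]$. Proposition 1(c) gives the claim for the variance.

For the mean we replace $b(X_t)$ by $b(x)$ until cell 1 fires. If no other cell starts within $\delta$ of threshold, an earlier reset has negligible probability and the right side of (5) is $\lesssim h^2$. Otherwise it is $\lesssim h$. By Pinsker's inequality and Proposition 1(a,b), the total error is

$$
\lesssim h\cdot h+\sqrt h\cdot h^{1+\kappa},
$$

which is smaller than $h^{3/2}$ by a power of $h$.

Cell 1 now has constant drift. A standard Brownian motion with drift $\nu$, started at $y>0$, reaches 0 by time 1 with probability $\Phi(-y-\nu)+e^{-2\nu y}\Phi(\nu-y)$. The derivative of this expression in $\nu$ is $-2ye^{-2\nu y}\Phi(\nu-y)<0$. In our case

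$$
y=x^1/\sqrt{2Dh},\qquad \nu=(b_1(x)-\mu)\sqrt{h/(2D)}\in[-1,1].
$$

The pulse therefore raises the firing probability, and does so by at least $\sqrt h/C$ when $x^1\in\sqrt h[1,2]$. Proposition 1(c) again gives the claim.

### 4.2 Joint response

Without drift, both cells fire with probability

$$
\Pr(\text{cell 1 fires})+\Pr(\text{cell 2 fires})-1+\Psi_c\Big(\frac{x^1}{\sqrt{2Dh}},\frac{x^2}{\sqrt{2Dh}}\Big).
$$

Only the last term depends on $c$, and it is nondecreasing in $c$. Since $\kappa(c_0)>\kappa(c_1)$, (6) gives a constant $\lambda'>0$ with $\Psi_{c_1}(\lambda',\lambda')>\Psi_{c_0}(2\lambda',2\lambda')$. Hence the pulse lowers the probability of $A_k$ by a fixed amount when $(x^1,x^2)\in\lambda'\sqrt{2Dh}\,[1,2]^2$.

Each earlier pulse is followed by a gap of length $Lh$. The earlier pulses therefore occupy at most a fraction $1/L$ of any interval $[t_k-u,t_k]$. Thus Proposition 1(d) applies, and this completes the proof of Proposition 2. ∎

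### 4.3 The lower bound in Theorem 1

Let independent fair bits $\omega_k$ decide which pulses are applied. Take $h^{1+\gamma}=(\log n)^{K'}/n$ with $K'$ large. Given the bits up to $\omega_k$, the number of groups in which $A_k$ occurs is binomial with parameters $n$ and $p_{\omega_k}$.

A decoder that knows the earlier bits compares this number with $n(p_0+p_1)/2$. By Bernstein's inequality its error probability is at most

$$
2\exp\big(-n(p_1-p_0)^2/(C\max(p_0,p_1))\big),
$$

which is negligible by Proposition 2. The chain rule and Fano's inequality give, for $T\ge2t_0$,

$$
I(S;Y_1,\dots,Y_n)=\sum_kI(\omega_k;Y_1,\dots,Y_n\mid\omega_0,\dots,\omega_{k-1})\ge\frac{T}{CLh}.
$$

This is the required bound. ∎

## 5 Response to rapid modulations of the input

For an integer $N$, the *record* of $[N,N+1]$ consists of the spike times in that interval, measured from $N$, and the state $Z_{N+1}$. Let $P^s_N(z)$ be its law under the signal $s$, given $Z_N=z$. We write $E_s$ for expectation under the true dynamics with signal $s$. The following propositions are proved in Appendices B and C.

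**Proposition 3.** *If $D_0=D_1$ and $s,s'$ are $h$-close, then*

$$
E_s\,H^2\big(P^s_N(Z_N),P^{s'}_N(Z_N)\big)\lesssim h^\gamma .
$$

**Proposition 4.** *There is a probability kernel $R(z)$, independent of $s$ and $N$, with $P^s_N(z)\ll R(z)$. The density $G=dP^s_N(Z_N)/dR(Z_N)$, evaluated at the record, satisfies $E_sG^\epsilon\le C$ for some constant $\epsilon>0$.*

### 5.1 Proof of Theorem 2

We pass from Hellinger distance to entropy by a truncation of the kind used by Wong and Shen (1995). Let $P,Q,R$ have densities $p,q,r$, put $H=H(P,Q)$, and let $A=\{p>4q\}$. On $A$ we have $\sqrt p-\sqrt q\ge\sqrt p/2$, so $P(A)\le4H^2$.

Since $t\log t-t+1\le C(\sqrt t-1)^2$ on $[0,4]$ and $\int_{A^c}(p-q)\le0$, we have $\int_{A^c}p\log(p/q)\le CH^2$. Bound the mixture $(1-h)q+hr$ below by its first term on $A^c$ and by its second term on $A$. This gives

$$
\mathrm{KL}\big(P\,\|\,(1-h)Q+hR\big)\le CH^2+2h+4(L+L^2)H^2+\int p\,\big(\log(p/r)-L^2\big)^+.\tag{7}
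$$

Generate successive records from the kernels $(1-h)P_N^{s'}+hR$, and let $Q_{s'}$ be the law of the resulting spike times. Apply (7) to each unit interval and average over $Z_N$. The last term is negligible by Proposition 4, and the others are $\lesssim h^\gamma$ by Proposition 3. The chain rule and the data processing inequality give the first bound.

That bound also applies with $s=s'$. The second follows from $H^2\le\mathrm{KL}$ and the triangle inequality. ∎

### 5.2 The upper bound in Theorem 1

We may round $T$ up to an integer. For any law $Q$,

$$
I(S;Y_1,\dots,Y_n)\le n\sup_s\mathrm{KL}(P_s\|Q).
$$

If $Q$ is generated by the kernel $R$, then Proposition 4 and Jensen's inequality bound the right side by $CnT$. Hence $\mathcal C(n,T)\le Cn$, which settles the variance channel.

When $D_0=D_1$ we use the covering argument of Yang and Barron (1999). Classify signals by rounding their bin averages to a grid of mesh $h^2$. There are at most $(C/h^2)^{2T/h}$ classes, and signals in the same class are $h$-close on $[0,T]$. Let $\bar S$ be the class of $S$, and choose a representative $s'$ in each class. By Theorem 2,

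$$
I(S;Y_1,\dots,Y_n)\le \text{entropy of }\bar S+I(S;Y_1,\dots,Y_n\mid\bar S)\le \frac{CTL}{h}+nTh^\gamma L^K .
$$

Taking $1/h=\lceil n^{1/(1+\gamma)}\rceil$ completes the proof. ∎

## 6 Discussion

The three channels differ because they act on different events. The variance changes the probability of an imminent spike by a fixed factor. The mean changes it only by a fraction of order $\sqrt h$ in time $h$. The correlation has a large effect, but only when two cells are near threshold together. Positive correlation raises the probability of this event from order $h^2$ to order $h^{1+\kappa}$, which places this channel strictly between the other two.

For uncoupled cells, the law of each single spike train does not depend on $c(t)$. The correlation channel is then invisible in any one cell, and yet for large $n$ it has a higher capacity than the mean. Moreover, a decoder that counts coincidences of two cells per group is optimal up to logarithms. At fixed group size, neither higher order synchrony nor finer spike timing improves the exponent.

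We have not determined the logarithmic factors. The proofs also exclude $c_1=1$, zero refractory periods, coupling through spikes, and groups whose size grows with $n$. Finally, the codes use pulses of duration about $n^{-1/(1+\gamma)}$. The results are relevant to real cells only as long as white noise and a hard threshold are adequate descriptions on that time scale.

## Appendix A Estimates near threshold

### A.1 Moment bounds

Let $v_*=\min_iV_i^R$ and $\psi(v)=\sum_i((v_*-v_i)^+)^2$. Resets do not change $\psi$, and refractory cells do not contribute to it. Coordinates above $v_*$ are bounded, so the drift of $\psi(V)$ is

$$
2V\cdot f(V)+O(1+|V|)\le C-\psi/C.
$$

Its quadratic variation grows at rate at most $C\psi$. For small $\epsilon$ the drift of $e^{\epsilon\psi}$ is therefore at most $C-e^{\epsilon\psi}$. After decreasing $\epsilon$ we obtain

$$
\sup_{s,t}E_s\exp(\epsilon|X_t|^2)<\infty.\tag{8}
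$$

The number of resets per unit time is bounded. Gronwall's inequality thus gives

$$
\sup_{[t,t+1]}|X|\le C\Big(1+|X_t|+\sup_{[t,t+1]}|M-M_t|\Big).\tag{9}
$$

The same holds for the frozen process with $t=N$, and when the drift is multiplied by a factor in $[0,2]$. The first two bounds in (4) follow. The third follows from Gaussian tail bounds and a union bound over a grid of mesh $h$.

### A.2 Survival in a wedge

A linear map turns the process defining $\Psi_c$ into planar Brownian motion in a wedge of opening $\theta=\arccos(-c)$. The starting point has polar coordinates $(r,\phi)$, with $x=r\sin\phi$ and $y=r\sin(\theta-\phi)$. The survival probability is (Iyengar, 1985; Metzler, 2010; see also Spitzer, 1958, and Sacerdote et al., 2016)

$$
\Psi_c=\frac{2r\,e^{-r^2/4}}{\sqrt{2\pi}}\sum_{k\text{ odd}}\frac{\sin(k\pi\phi/\theta)}{k}\Big[I_{k\kappa(c)-\frac12}\big(\tfrac{r^2}4\big)+I_{k\kappa(c)+\frac12}\big(\tfrac{r^2}4\big)\Big].
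$$

Since $|\sin k\alpha|\le k\sin\alpha$ on $[0,\pi]$, the first term dominates as $r\to0$, uniformly in $\phi$ and $c\in[0,c_1]$. It is comparable to $r^{2\kappa(c)}\sin(\pi\phi/\theta)$, which gives (6).

Slepian's inequality (1962) states that, for centered Gaussian vectors with given variances, the probability that all coordinates exceed given levels is nondecreasing in the covariances. We apply it at finitely many times and pass to the limit. Consider a planar Gaussian process with independent increments whose coordinates are standard Brownian motions. If their covariance at each time $u\le1$ lies between $c'u$ and $c''u$, then the survival probability lies between $\Psi_{c'}$ and $\Psi_{c''}$.

### A.3 Proof of Proposition 1(a,b)

Put $\ell=L^{-8}$ and consider the window $[t-2\ell,t]$. By (4) we may truncate the drift there at $L^2$. The martingale in the Girsanov exponent then has quadratic variation at most $CL^{-4}$. The density therefore lies in $[1/2,2]$ outside an event that is negligible under both measures. Consequently, *removing the drift in the window changes probabilities by at most a factor 2 and a negligible term*.

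For $r>\ell$, (b) follows from (a), so let $r\le\ell$. By (4), an active cell moves by $O(L^{-3})$ in the window. Outside a negligible event, a cell with $X_t^i\le\ell$ has therefore not been at reset in the window. In particular we may assume $t\ge2\ell$. It remains to bound the probability that driftless paths stay positive and end in the given set.

Let $\hat M_u=M_{t-u}-M_t$ for $u\le\ell$. The event in (b) requires $\hat M^i>-\delta$ and $\hat M^j>-r$ on $[0,\ell]$. By Slepian's inequality and (6), this has probability at most $C\delta r^{2\kappa-1}\ell^{-\kappa}$. Given $\hat M$ and the past before the window, the increment over $[t-2\ell,t-\ell]$ places the endpoint in $[0,\delta]\times[0,r]$ with probability at most $C\delta r/\ell$. The product is $\lesssim hr^{2\kappa}$.

For (a), the two corresponding factors are each at most $C\delta/\sqrt\ell$, for any $D(t)$. ∎

### A.4 Proof of Proposition 1(c,d)

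On a fixed time interval, $M$ stays within a fixed distance of a Lipschitz path with the same starting point with probability bounded below. The bound is uniform over signals and over paths with a given Lipschitz constant. For a constant path this follows from Anderson's inequality, by comparison with a multiple of Brownian motion. The Cameron–Martin theorem gives the general case. The same holds for bridges of $M$ and paths with matching endpoints, since the centered bridge is a uniformly bounded linear function of $M$.

*Step 1.* We show that

$$
\Pr\big(X_{t-2\ell}\in\sqrt\ell\,[1,2]^m\big)\gtrsim1.\tag{10}
$$

Fix a small constant $r_0$, and choose $J$ so that $r=2^J\sqrt\ell\in(r_0/2,r_0]$. Let $\tau=\max_i\tau_i$ and $\eta=\min_i\rho_i/10$. By (8), at any given time $|X|\le C$ with probability at least $1/2$.

Start from such a state, at first without drift. Ask each noise coordinate to stay within $\eta$ of a path that rises linearly by $3\eta$ in unit time and is then constant for a time $\tau$. A cell can then fire only during the first unit of time, and cannot fire after leaving reset. At the end all cells are active, with $X^i\in[2\eta,C]$. In one more unit of time they can follow a straight line into $r[1,2]^m$. These events have probability bounded below. Since $X$ remains bounded on them, Girsanov's theorem gives the same conclusion with drift.

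From $r[1,2]^m$, ask the noise to follow, within $r/8$ and in time $r^2$, the segment to the center of $\frac r2[1,2]^m$. By scaling this has probability at least $1/C$. The drift contributes at most $Cr^2\le r/8$, so the process arrives in the smaller box. We repeat this $J=O(\log L)$ times, which takes total time at most $2r_0^2$. Scheduling the construction to end at $t-2\ell$ proves (10).

*Step 2.* Remove the drift in the window as in A.3, and rescale time by $\ell$ and space by $\sqrt\ell$. Put $\varepsilon=\lambda\sqrt{h/\ell}$, with $\lambda=1$ in (c). By the reflection principle, one coordinate started in $[1,2]$ stays positive and ends in $[\varepsilon,2\varepsilon]$ with probability at least $\varepsilon^2/C$. Together with (10) this proves (c).

For (d), the density of paths that stay in the quadrant and go from $x\in[1,2]^2$ to $y\in[\varepsilon,2\varepsilon]^2$ is

$$
\int q(x,z)\,\hat q(y,z)\,dz .\tag{11}
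$$

Here $q$ is the killed transition density for the first half of the window, and $\hat q(y,\cdot)$ is that of the reversed process $y+\hat M$ for the second half. Let $F(u)$ be the probability that $y+\hat M$ survives to time $u$. Slepian's inequality and (6) give

$$
F(u)\le C\varepsilon^{2\kappa}u^{-\kappa},\qquad F(1)\ge C^{-1}\varepsilon^{2\kappa(c_1-1/L)}\ge C'^{-1}\varepsilon^{2\kappa}.
$$

The last inequality uses $\kappa(c_1-1/L)=\kappa+O(1/L)$ and $\log(1/\varepsilon)=O(L)$.

The probability of surviving and ending with a coordinate below $\eta'$ is at most $C\eta'F(1/2)$. If $|\hat M_1|>A$, then for some $k\ge0$ the increment over $[2^{-k-1},2^{-k}]$ has norm greater than $A2^{-k/4}/7$. The probability of surviving with $|\hat M_1|>A$ is therefore at most

$$
C\sum_{k\ge0}F(2^{-k-1})\exp(-A^22^{k/2}/C).
$$

For suitable constants $\eta'$ and $A$, the square $[\eta',A+1]^2$ thus carries at least half the mass of $\hat q(y,\cdot)$. On this square $q(x,z)\ge1/C$, since the free density is bounded below and the bridge can follow the segment from $x$ to $z$. Hence (11) is at least $\varepsilon^{2\kappa}/C$. Integration over $y$ and (10) give (d). ∎

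## Appendix B Coupling of spike times

We prove Proposition 3. Correcting a discrepancy by a drift, at a cost given by Girsanov's theorem, is the method of coupling by change of measure (Arnaudon et al., 2006; Butkovsky et al., 2020). The entropy bound for a frozen drift is also standard (Dalalyan, 2017). The additional task here is to match threshold crossings exactly for two noises with mutually singular laws.

We first prove the bound $h^\kappa$. We construct processes $X$ and $X'$ on $[N,N+1]$, both started from the state $Z_N$ produced by $s$. Their noises $M$ and $M'$ have the covariances prescribed by $s$ and $s'$. The process $X$ is the frozen process for $s$.

### B.1 Construction

Number the bins $k=0,\dots,B-1$, where $B=1/h$. Let $x_k$ and $x_k'$ be the two positions at the start of bin $k$. Cell $i$ is *critical* in this bin if $x_k^i\le\delta$. It is *returning* if its refractory period in $X$ ends in the interior of the bin. A bin is *irregular* if some cell is critical or returning.

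A returning cell has fired in a specified interval of length $h$. By (4) and Proposition 1(a),

$$
\Pr(\text{bin }k\text{ is irregular})\lesssim h.\tag{12}
$$

Given the past, we couple the noises in bin $k$ as follows.

- If no cell is critical, couple the total increments of $M$ and $M'$ maximally, and fill in each path with its own bridge. The bin averages of $c$ and $c'$ differ by at most $h^2$, so the increments differ with probability at most $Ch^2$.
- If cell $i$ is critical, give $M'^i$ the same increments as $M^i$ throughout the bin. This is possible because $D$ is fixed. Draw the other coordinates of $M'$ from their conditional law.

Cell $j$ is *displaced* in bin $k$ if it is returning, or if it is active and another cell is critical. This is known at the start of the bin. For a displaced cell, let $\xi_k^j$ be the increment of $M'^j-M^j$ over the bin, counted from the time of return if the cell is returning. Otherwise let $\xi_k^j=0$. Given the past, $\xi_k^j$ is a difference of two centered Gaussians. It thus has mean zero and is sub-Gaussian with variance parameter $Ch$.

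We remove this discrepancy in equal parts over the next

$$
d_k^j=\min\Big(\big\lfloor(x_k^j\wedge1)^2/\delta^2\big\rfloor,\ B-1-k\Big)
$$

bins. The amount removed in bin $k$, and the amount outstanding at its start, are

$$
u_k^j=\sum_{q<k\le q+d^j_q}\frac{\xi_q^j}{d_q^j},\qquad e_k^j=\sum_{q<k\le q+d^j_q}\xi_q^j\Big(1-\frac{k-q-1}{d_q^j}\Big).\tag{13}
$$

The sums run over bins in which $j$ was displaced. We have $e_{k+1}=e_k-u_k+\xi_k$ and $e_0=e_B=0$.

In bin $k$, an active cell $j$ of $X'$ receives the drift

$$
b_j(x_k)-\tilde\mu(t)-u_k^j/h .
$$

In irregular bins $\tilde\mu=\mu$. In other bins $\tilde\mu$ is $\mu'$ plus the constant, of size at most $h^2$, that makes its integral equal to that of $\mu$.

The coupling *fails* at the start of bin $k$ if one of the following holds:

1. One cell is critical and another has $x^j_k\le4\delta$.
2. The bin is irregular and $k=B-1$.
3. The spike times so far differ, or $x_k'-x_k\ne e_k$. This condition is also checked at $k=B$.

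After failure no more cells are displaced, and $X'$ follows the true dynamics for $s'$ with independent noise. Before failure there is at most one critical cell and $d_k^j\ge1$, so the construction is well defined. If it never fails, the two records are identical.

### B.2 Probability of failure

By Proposition 1(b), condition 1 occurs with probability $\lesssim Bh\delta^{2\kappa}\lesssim h^\kappa$. Condition 2 has probability $\lesssim h$ by (12). Some maximal coupling is unsuccessful with probability at most $Ch$. We show that otherwise condition 3 can arise only on a negligible event.

Assume (4), and its last bound for $M'$ as well. In (13) the coefficient of $\xi_q^j$ lies in $[0,1]$ and is known at the start of bin $q$. By the exponential martingale inequality we may therefore also assume the following: for all $j$ and all $q_0<k$, both sums in (13), restricted to $q\ge q_0$, have modulus at most $L\sqrt{(k-q_0)h}$.

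Suppose that there has been no failure up to and including the start of bin $k$, and consider a cell $j$.

If the sums (13) for this cell are nonempty, let $q$ be their first index and put $y=x_q^j$. Then $y>4\delta$ and

$$
(k-q)h\le d_q^jh\le(y\wedge1)^2/L^4.
$$

Hence $|e_k^j|,|u_k^j|\le y/L$. By (4), $X^j$ stays within $Cy/L$ of $y$ until the end of bin $k$. In that bin

$$
|X'^j-X^j|\le|e_k^j|+|u_k^j|+CL\sqrt h\le Cy/L.
$$

The cell is thus active and not critical, and neither of its copies fires.

If the sums are empty, then $e_k^j=u_k^j=0$. When the cell is critical, its two copies have the same initial value, drift and noise, and so coincide throughout the bin. When it is not critical, neither copy fires, by (4).

In all cases the spike times in bin $k$ agree. The choice of noises and of $\tilde\mu$ then gives $x'_{k+1}-x_{k+1}=e_k-u_k+\xi_k=e_{k+1}$. By induction,

$$
\Pr(\text{the records of }X\text{ and }X'\text{ differ})\lesssim h^\kappa.\tag{14}
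$$

### B.3 Cost of the modified drifts

Given the entire past at the start of a bin, the increments of each noise in that bin have the correct law. Before failure, the drift in the bin is determined by this past. Thus (5) applies to each process, in the filtration generated by the past up to the current bin together with its own noise.

For $X$, the right side of (5) is at most $CE\int|X_t-x_k|^2dt\le Ch$, where $k$ denotes the current bin. Resets contribute a bounded amount to the integrand in only a bounded number of bins.

For $X'$, before failure $|b(x_k)-b(X'_t)|\le C(|e_k|+|X'_t-x'_k|)$. The same calculation bounds the right side of (5), for the signal $s'$, by

$$
C\Big(h+h\sum_k\Pr(\text{bin }k\text{ is irregular})+h\sum_kE|e_k|^2+\frac1h\sum_kE|u_k|^2\Big).\tag{15}
$$

The second term is $\lesssim h$ by (12). The terms of each sum in (13) are orthogonal in $L^2$. Hence

$$
E|e_k|^2\le Ch\sum_q\Pr(\text{bin }q\text{ is irregular})\lesssim h,
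$$

and

$$
\frac1h\sum_kE|u_k|^2\le C\sum_{j}\sum_{q\le B-2}E\Big[\frac1{d_q^j};\ j\text{ displaced in bin }q\Big].
$$

Now use $1/d_q^j\le1/(B-1-q)+2\delta^2/(x_q^j\wedge1)^2$. By (12), the first part contributes $\lesssim h$ in total. So does the second part for returning cells, which have $x_q^j=\rho_j$. For the remaining displaced cells, another cell is critical. Splitting the range of $x_q^j$ dyadically and applying Proposition 1(a,b), we find that their contribution is

$$
\lesssim B\sum_{\substack{r\text{ dyadic}\\ \delta\le r\le1}}\frac{\delta^2}{r^2}\,h\,r^{2\kappa}\lesssim\delta^{2\kappa}\lesssim h^\kappa ,
$$

because $\kappa\le1$. Thus (15) is $\lesssim h^\kappa$.

Given $Z_N$, compare in turn $P_N^s(Z_N)$, the law of the record of $X$, that of $X'$, and $P_N^{s'}(Z_N)$. For the outer comparisons use $H^2\le\mathrm{KL}$. For the middle one, $H^2$ is at most twice the probability that the records differ. The triangle inequality and an average over $Z_N$ give the bound $h^\kappa$.

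Finally, suppose that $c_0=c_1$. Take $M'=M$ throughout, so that $\xi=u=e=0$, and omit failure conditions 1 and 2. The two processes coincide in irregular bins. In the other bins, on the event (4), neither fires and they agree at the endpoints. Failure is then negligible and (15) is $\lesssim h$, which gives the bound with $\gamma=1$. ∎

## Appendix C A reference law for the spike times

We prove Proposition 4, first for the dynamics without drift, whose expectation we denote by $E^0$.

Refine the record by listing every *event* together with the state just after it. An event is a spike, the end of a refractory period, or the time $N+1$. The number of events is bounded by a constant. By Jensen's inequality it suffices to treat this refined record.

Suppose that at an event time $t$, or at time $t=N$, there are $d$ active cells, at distances $x^i$. Let $t+r_0$ be the next event time that is known in advance. Let $\sigma_i$ be the first zero of $r\mapsto x^i+M^i_{t+r}-M^i_t$. The next event has one of $d+1$ types:

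- No cell fires before $t+r_0$. The outcome is described by the vector $w$ of increments of the active cells, divided by $\sqrt{r_0}$.
- Cell $i$ fires first. The outcome is described by $\sigma_i$ and the vector $w$ of increments of the other active cells, divided by $\sqrt{\sigma_i}$.

To define $R$, choose the type uniformly and draw $\sigma_i$ from its law for $D\equiv D_1$. Draw $w$ independently from the density proportional to $(1+|w|)^{-m-1}$. If the outcome is inconsistent with its type, move to an absorbing cemetery state. Otherwise repeat until time $N+1$.

By a time change, the true density of $\sigma_i$ is at most $Cx^ir^{-3/2}\exp(-(x^i)^2/(4D_1r))$. This is a constant multiple of the reference density. Given $W_0$ and $W_i$, the vector $w$ is Gaussian with covariance at least $2D_0(1-c_1)$ times the identity. Its density is therefore bounded, as it is for the first type, and simultaneous spikes have probability zero. Requiring that no other event comes first only lowers these densities. The likelihood ratio for one step is thus at most $C(1+|w|)^{m+1}$.

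For the first type, $E^0|w|^{1/4}\le C$. For a spike of cell $i$, the Cauchy–Schwarz and Burkholder–Davis–Gundy inequalities give

$$
\big(E^0|w|^{1/4}\big)^2\le E^0|M_{t+\sigma_i}-M_t|^{1/2}\;E^0\sigma_i^{-1/4}\le C\,E^0\sigma_i^{1/4}\;E^0\sigma_i^{-1/4}\le C,
$$

uniformly in $x^i$. Conditioning successively on the steps, we find that the density $G_0$ of the driftless record satisfies $E^0G_0^{\epsilon_0}\le C$, with $\epsilon_0=1/(4m+4)$.

Now let $\Lambda$ be the Girsanov density that restores the drift on $[N,N+1]$. It has mean one because the drift has linear growth. Then $G=G_0\,E^0[\Lambda\mid\text{record}]$. Given $Z_N$, Jensen's and Hölder's inequalities give

$$
E_sG^\epsilon\le E^0\big[\Lambda^{1+\epsilon}G_0^\epsilon\big]\le C\,\big(E^0\Lambda^p\big)^{(1+\epsilon)/p},\qquad p=\frac{1+\epsilon}{1-\epsilon/\epsilon_0}.
$$

The quantity $E^0\Lambda^p$ is the expectation of $\exp\big(\tfrac12p(p-1)\int\beta\cdot a^{-1}\beta\,dt\big)$ under the dynamics with drift $p\beta$. For $p$ close to 1, (9) bounds it by $C\exp(C(p-1)|X_N|^2)$. Since $p\to1$ as $\epsilon\to0$, the average over $Z_N$ is bounded by (8) when $\epsilon$ is small. ∎
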